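\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}

\newcommand{\w}{\omega}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{On the Key Size of Secure Network Coding\\ with Wiretapped Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an eavesdropper observes $r$ channels of a multicast network, the key needed per message bit is bounded in terms of $r$ alone. We ask whether this remains true when the eavesdropper observes $r$ relay nodes. The key is generated at the source, and each sink is joined to the source by $n>r$ node-disjoint paths. For acyclic networks the answer is affirmative: we construct a perfectly secure linear code with $2^{O(r^3)}$ key symbols per message symbol, whatever the numbers of relays and sinks. A nearly exponential dependence on $r$ is unavoidable. For $n=r+1$, some acyclic networks require a key-to-message ratio of $2^{\Omega(r/\log r)}$, even for nonlinear codes of arbitrarily low rate. For $n\geq \ee^{2r}$, the worst-case ratio over acyclic networks is $\Theta(r/\log n)$. With unit-capacity channels, their worst-case secrecy capacity lies between $n2^{-O(r^3)}$ and $n2^{-\Omega(\sqrt r)}$. For networks with cycles the answer is negative: for $n=r+1$ and $\tau$ sinks, the worst-case ratio is exactly $r\tau$, the cost of a separate key for every sink. Finally, we extend the lower bounds on the key to imperfect security.
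\end{abstract}
\begin{IEEEkeywords}
Secure network coding, node eavesdropper, key size, secrecy capacity, perfect security, imperfect security
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oding} at the relays of a network lets a source multicast at the minimum cut capacity \cite{ACLY}, and linear operations are enough for this purpose \cite{LYC}. Cai and Yeung \cite{CY} showed how to hide the message from an eavesdropper on a bounded number of channels. We will use their theorem in the following form. Suppose that an acyclic network with unit-capacity channels has minimum cut at least $n$ to every sink, and let $r<n$. Then, over every sufficiently large field, a linear code multicasts $n-r$ message symbols with $r$ key symbols, and any $r$ channels are independent of the message.

The key is a resource, and its minimum size has been studied in its own right. Cheng and Yeung \cite{ChY} bounded it from below for arbitrary collections of wiretap sets. Guang, Lu and Fu \cite{GLF} asked whether key can be saved by lowering the information rate, and found that scalar linear codes need $r$ key symbols at every feasible positive rate. They concluded that the cost in key is set by the security level and by nothing else. In particular, one short key serves any number of sinks in a network of any size.

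Much less is known when the eavesdropper observes relays. A relay may have many incoming channels, so that a single relay can see more channels than a minimum cut contains. Secure transmission against $r$ relays is possible exactly when each sink has $r+1$ node-disjoint paths from the source (cf.\ \cite{DDWY}). The standard scheme shares the message afresh over the paths of each sink. For $\tau$ sinks it spends $r\tau$ key symbols per message symbol and guarantees rate $1/\tau$. Shah, Rashmi and Ramchandran \cite{SRR} removed the dependence on the size of the network when every relay is adjacent to the source or has $r+1$ neighbors that are served before it. Their scheme distributes a symmetric matrix, as in \cite{Blom,RSK}. Langberg and Effros treated a single wiretapped node, giving a code of unit rate under a connectivity condition on the relays \cite{LE1} and characterizing when some positive rate is achievable \cite{LE2}. Recently, Sayyari and Langberg \cite{SL} obtained rate $n-r$ in acyclic networks in which every node has $n$ node-disjoint paths from the source. When only the sinks have this property, their rates depend on further parameters of the network.

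This leaves a basic question. Under the necessary connectivity condition alone, is the key per message bit still bounded in terms of the security level, and if so, how large is it? In this paper we show that it is bounded on acyclic networks, by $2^{O(r^3)}$. To our knowledge, no bound on the key or on the rate that holds for all such networks and depends only on $r$ was known for general $r$. We also show that $2^{\Omega(r/\log r)}$ can be necessary at every information rate, whereas $r$ suffices against wiretapped channels and $O(r^2)$ suffices in the setting of \cite{SRR}. The same arguments show that the rate $n-r$ does not extend to general acyclic networks: one wiretapped relay can cost a constant fraction of the capacity, however large $n$ is. If cycles are allowed and the sinks have only $r+1$ disjoint paths, we prove that the standard scheme is exactly optimal in the worst case, in both key and rate.

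\section{Main Results}

Let $G=(V,E)$ be a finite directed graph with a source $s$, which has no incoming channels, and a nonempty set $T$ of sinks, which have no outgoing channels. The other nodes are \emph{relays}. If there is a channel from $u$ to $v$, then $u$ is a \emph{parent} of $v$. We assume that all relays are reachable from $s$. We also assume that $s$ is not a parent of a sink, since subdividing such a channel by a relay only helps the eavesdropper. The network is \emph{$n$-connected} if each sink has $n$ paths from $s$, no two of which share a relay. A set of relays is \emph{linked} if its members are the ends of paths from $s$ that are disjoint apart from $s$. Logarithms are to base $2$, and $[D]=\{1,\dots,D\}$.

The source holds a message $M$, uniform on a finite set of at least two elements, and an independent key $K$. A code runs for finitely many rounds, with finite alphabets. In each round the source sends functions of $(M,K)$, and each relay sends functions of what it received in earlier rounds. These functions need not be linear. Let $Y_e$ be everything sent on the channel $e$, with range $\mY_e$. Let $Y_v$ be everything received by the node $v$, and put $Y_A=(Y_v:v\in A)$.

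\begin{defn}
A code is \emph{$r$-secure} if $H(M|Y_t)=0$ for all $t\in T$ and $I(M;Y_A)=0$ for all sets $A$ of at most $r$ relays. Its \emph{key ratio} is $H(K)/H(M)$, and its \emph{rate} is $\w=H(M)/\max_e\log|\mY_e|$.
\end{defn}

\begin{defn}
Let $\kappa_r(G)$ be the infimum of the key ratios, and $C_r(G)$ the supremum of the rates, of all $r$-secure codes on $G$. For $n>r\geq1$, define
\[
\kappa(n,r)=\sup_G\kappa_r(G),\qquad C(n,r)=\inf_G C_r(G),
\]
where $G$ ranges over all $n$-connected acyclic networks.
\end{defn}

Thus $C_r(G)$ is the secrecy capacity with unit-capacity channels. The definition of $\kappa_r(G)$ places no condition on the rate.

\subsection{Perfect Security Case}

Put $\eta_n=1+\frac12+\dots+\frac1n$ and
\[
\ell=\lfloor\log(n+1)\rfloor,\qquad D=(r+2)!\,2^{r^2+r-1},\qquad \Delta_r=\binom{D+r}{r}=2^{O(r^3)}.
\]

\begin{thm}\label{thm_key}
For all $n>r\geq1$,
\[
\Big(1+\frac1{2\ell}\Big)^r-1\ \leq\ \kappa(n,r)\ \leq\ \Delta_r-1 .
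\]
If $\eta_n>r$, then also $\kappa(n,r)\leq r/(\eta_n-r)$. In particular, $2^{\Omega(r/\log r)}\leq\kappa(r+1,r)\leq2^{O(r^3)}$ as $r\to\infty$, and $\kappa(n,r)=\Theta(r/\log n)$ for $n\geq\ee^{2r}$.
\end{thm}

\begin{thm}\label{thm_cap}
For all $n>r\geq1$,
\[
\max\{1/\Delta_r,\ n\ee^{-r}-2\}\ \leq\ C(n,r)\ \leq\ n\,2^{\,2-\frac12\sqrt{r+16}} .
\]
In particular, $2^{-O(r^3)}\leq C(n,r)/n\leq 2^{-\Omega(\sqrt r)}$ uniformly in $n$, and $C(n,1)<0.96\,n$.
\end{thm}

We prove the two theorems together, beginning with the codes.

\medskip
\noindent\textbf{Achievability.}
Let $G$ be acyclic, and order its relays so that parents come first. Fix $d\geq2$ and a prime power $q\geq|V|^{d-1}$. Let $\Lambda$ be the space of linear forms in $d$ variables over $\Fq$. We give each relay $v$ a nonzero \emph{label} $f_v\in\Lambda$, in the manner of a generic network code \cite{LYC}. Write $\spn{X}$ for the span of the labels of a set $X$ of relays. Let $P_v=\Lambda$ if $s$ is a parent of $v$, and otherwise let $P_v$ be the span of the labels of the parents of $v$. Choose $f_v\in P_v$ such that, for every set $X$ of relays preceding $v$,
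\begin{equation}\label{eq_generic}
f_v\in\spn{X}\ \Longrightarrow\ P_v\subseteq\spn{X}.
\end{equation}
This is possible because labels span at most $|V|^{d-1}$ proper subspaces of $\Lambda$, and a nonzero space over $\Fq$ is not a union of $q$ proper subspaces.

We also fix a set $\pi(v)$ of \emph{active} parents. If $s$ is a parent of $v$, then $\pi(v)=\{s\}$. Otherwise $\pi(v)$ is a set of parents whose labels form a basis of $P_v$.

\begin{lemma}\label{lem_linked}
A linked set of at most $d$ relays has linearly independent labels. Hence, if $G$ is $d$-connected, the labels of the parents of each sink span $\Lambda$.
\end{lemma}
\begin{IEEEproof}
Use induction on the total length of the paths to the set $X$. Let $v$ be the last member of $X$, and put $X'=X\setminus\{v\}$. The labels of $X'$ are independent, so by \eqref{eq_generic} it suffices to show $P_v\not\subseteq\spn{X'}$. This is clear if $s$ is a parent of $v$. Otherwise, let $u$ be the predecessor of $v$ on its path. The induction hypothesis applies to $X'\cup\{u\}$ and gives $f_u\notin\spn{X'}$.
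\end{IEEEproof}

For the main construction take $d=r+1$. Let $R_j$ be the space of homogeneous polynomials of degree $j$ in the $d$ variables, so that $\dim R_D=\Delta_r$. The source will choose a linear functional on $R_D$, and relay $v$ will learn it on a subspace $Q_v$ of the multiples of $f_v$. The symmetric-matrix schemes \cite{Blom,RSK,SRR} have this form, with degree $2$ and $Q_v=f_vR_1$; higher degrees occur in key distribution \cite{Blundo}. When $P_v\neq\Lambda$, however, the parents of $v$ cannot in general supply all multiples of $f_v$ without revealing more. We need smaller spaces $Q_v$ that the parents can supply and that do not keep shrinking along long paths.

Define a family $\mF_v$ of subspaces of $\Lambda$ as follows. If $\pi(v)=\{s\}$, then $\mF_v=\{\Fq f_v,\Lambda\}$. Otherwise,
\begin{equation}\label{eq_family}
\mF_v=\{\Fq f_v\}\cup\Big\{\sum_{u\in\pi(v)}F_u:\ F_u\in\mF_u\text{ for all }u\in\pi(v)\Big\}.
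\end{equation}
By induction, $\Lambda\in\mF_v$, and every member of $\mF_v$ contains $f_v$. The next lemma adapts the branching argument that counts important separators in graphs \cite{Marx,CLL}.

\begin{lemma}\label{lem_count}
For $1\leq k<d$, at most $4^k$ members of $\mF_v$ have dimension at most $k$.
\end{lemma}
\begin{IEEEproof}
Let $F$ be such a member. Explore the network backwards, starting with $v$ as the only reached relay. A reached relay $w$ is \emph{opened} if $P_w\subseteq F$, and its active parents are then reached. They are relays, since $F\neq\Lambda$. All reached relays have labels in $F$. These labels span $F$, by induction on $v$. Indeed, this is clear for $F=\Fq f_v$. If $F=\sum_uF_u$, then $v$ is opened, and the exploration includes the exploration from each $u\in\pi(v)$ with respect to $F_u$.

Carry out the exploration by always processing the last reached relay $w$ that is still unprocessed. Let $F'$ be the span of the labels reached so far. If $P_w\subseteq F'$, open $w$ and record nothing. Otherwise record $1$ if $w$ is opened and $0$ if it is not. The run, including the moment it stops, can be reproduced from the record without knowing $F$. Hence different members have different records, and no record is a prefix of another.

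Each $1$ increases $\dim F'$, so there are at most $k-1$ ones. The relays that produce a $0$ have independent labels. Otherwise the last relay $w$ in a linear relation among them would satisfy $P_w\subseteq F$, by \eqref{eq_generic}. So there are at most $k$ zeros. A prefix-free set of binary words of length at most $2k-1$ has at most $2^{2k-1}$ members.
\end{IEEEproof}

Put $c_1=1$ and $c_k=(k+1)4^{k-1}c_{k-1}$, so that $c_d=D$. Write $c(F)=c_{\dim F}$. By Lemma~\ref{lem_count}, for every relay $w$ and $2\leq k\leq d$,
\begin{equation}\label{eq_budget}
\sum_{F\in\mF_w:\ \dim F<k}c(F)\ \leq\ \frac{c_k}{k+1}.
\end{equation}
The product of several subspaces of $\Lambda$ means the span of the products of their elements. Such products are studied in \cite{CH}, but we only need that multiplication is commutative and distributes over sums.

\begin{defn}
An \emph{allocation at $v$} is a family $O=(O_F:F\in\mF_v)$ of subsets of $[D]$ such that $|O_F|=c(F)$, and $O_F\cap O_{F'}=\emptyset$ whenever neither of $F,F'$ contains the other. Since $O_\Lambda=[D]$, for each $i\in[D]$ the spaces $F$ with $i\in O_F$ form a nonempty chain. Let $\Phi(i)$ be its smallest member, and put
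\[
\Pi(O)=\Phi(1)\Phi(2)\cdots\Phi(D)\subseteq R_D .
\]
Let $Q_v$ be the sum of the spaces $\Pi(O)$ over all allocations $O$ at $v$.
\end{defn}

\begin{lemma}\label{lem_split}
Put $b=D/(d+1)$. Every relay $v$ satisfies
\begin{equation}\label{eq_sandwich}
f_v^{\,b}R_{D-b}\ \subseteq\ Q_v\ \subseteq\ f_vR_{D-1}.
\end{equation}
If $\pi(v)\neq\{s\}$, then
\begin{equation}\label{eq_split}
Q_v=\sum_{u\in\pi(v)}(Q_v\cap Q_u).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Every $\Pi(O)$ has a factor $\Fq f_v$, which gives the second inclusion in \eqref{eq_sandwich}. By \eqref{eq_budget} with $k=d$, there is an allocation whose sets $O_F$, $F\neq\Lambda$, are disjoint subsets of $[b]$. Its first $b$ factors contain $f_v$ and the others equal $\Lambda$. This gives the first inclusion.

For \eqref{eq_split}, fix an allocation $O$ at $v$ and put $I_F=\{i:\Phi(i)=F\}$. These sets partition $[D]$. An index in $O_F\setminus I_F$ belongs to $O_{F'}$ for some $F'\subsetneq F$. So if $\dim F=k\geq2$, then \eqref{eq_budget} gives
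\begin{equation}\label{eq_idle}
|I_F|\geq\frac{k\,c_k}{k+1}.
\end{equation}

A \emph{demand} of $u\in\pi(v)$ is a pair $(u,\Gamma)$ with $\Gamma\in\mF_u\setminus\mF_v$. A \emph{state} consists of some demands, said to be \emph{met}, and pairwise disjoint sets $J_{u,\Gamma}$, one for each met demand, such that
\[
|J_{u,\Gamma}|=c(\Gamma)\quad\text{and}\quad J_{u,\Gamma}\subseteq I_F\ \text{ for some }F\in\mF_v\text{ with }\Gamma\subsetneq F .
\]
Put $\Psi(i)=\Gamma$ for $i\in J_{u,\Gamma}$, and $\Psi(i)=\Phi(i)$ for all other $i$. The \emph{product} of the state is $\Psi(1)\cdots\Psi(D)$. Since $\Psi(i)\subseteq\Phi(i)$, it lies in $\Pi(O)\subseteq Q_v$. We show, by induction on the number of unmet demands, that it lies in the right side of \eqref{eq_split}. The state with no met demand has product $\Pi(O)$, so this will prove the lemma.

\emph{Case 1: all demands of some $u\in\pi(v)$ are met.} For $\Gamma\in\mF_u$, put $O'_\Gamma=O_\Gamma$ if $\Gamma\in\mF_v$, and $O'_\Gamma=J_{u,\Gamma}$ otherwise. Two sets of the first kind satisfy the condition for an allocation because $O$ does. Two sets of the second kind are disjoint. If $i\in J_{u,\Gamma}\cap O_{F'}$, then $\Gamma\subseteq\Phi(i)\subseteq F'$. Thus $O'$ is an allocation at $u$. Moreover, $\Psi(i)\subseteq\Gamma$ whenever $i\in O'_\Gamma$. Hence the product of the state lies in $\Pi(O')\subseteq Q_u$, and so in $Q_v\cap Q_u$.

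\emph{Case 2: every $u\in\pi(v)$ has an unmet demand $(u,\Gamma_u)$.} Put $F=\sum_u\Gamma_u$ and $k=\dim F$. By \eqref{eq_family}, $F\in\mF_v$. Therefore each $\Gamma_u$ is a proper subspace of $F$, and $k\geq2$. Also $|\pi(v)|\leq k$, since $P_v\subseteq F$.

Consider the met demands whose sets lie in $I_F$, together with the demands $(u,\Gamma_u)$. They are distinct, and their spaces have dimension less than $k$. Applying \eqref{eq_budget} to each active parent, the sum of $c(\Gamma)$ over them is at most $kc_k/(k+1)$. By \eqref{eq_idle}, $I_F$ therefore contains a set $J$ of $N=\sum_uc(\Gamma_u)$ indices not used by the state. These indices contribute the factor $F^N$ to its product. Expanding, and using the pigeonhole principle,
\[
F^N=\Big(\sum_u\Gamma_u\Big)^N\subseteq\sum_u\Gamma_u^{\,c(\Gamma_u)}F^{\,N-c(\Gamma_u)} .
\]
After multiplication by the remaining factors, the term indexed by $u$ is the product of a new state, in which $(u,\Gamma_u)$ is also met by a subset of $J$. The induction hypothesis applies to each of these states.
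\end{IEEEproof}

\noindent\textbf{Construction:}
\begin{enumerate}
\item Choose $f_0\in\Lambda$ outside all spaces $\spn{A}$ with $|A|\leq r$. There are at most $q$ of them, and they are proper.
\item For $M\in\Fq$, the source chooses a linear functional $z:R_D\to\Fq$ uniformly, subject to $z(f_0^D)=M$. This takes $\Delta_r-1$ key symbols.
\item If $\pi(v)=\{s\}$, the source sends to $v$ the restriction of $z$ to $Q_v$. Otherwise each $u\in\pi(v)$ sends to $v$ the restriction of $z$ to $Q_u\cap Q_v$.
\item Each parent $v$ of a sink sends it the restriction of $z$ to $Q_v$.
\end{enumerate}

By \eqref{eq_split} and induction, each relay $v$ learns exactly the restriction of $z$ to $Q_v$. If $G$ is $(r+1)$-connected, then by Lemma~\ref{lem_linked} each sink has $d$ parents whose labels form a basis of $\Lambda$. Every monomial of degree $D$ in these labels has an exponent of at least $D/d\geq b$. By \eqref{eq_sandwich}, the spaces $Q_v$ of these parents span $R_D$, so the sink recovers $z$ and $M$.

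For security, let $|A|\leq r$. Since $f_0\notin\spn{A}$, there is a point $x\in\Fq^d$ with $f_0(x)=1$ and $f_v(x)=0$ for all $v\in A$. By \eqref{eq_sandwich}, evaluation at $x$ is a functional $z_x$ that vanishes on every $Q_v$, $v\in A$. For $a\in\Fq$, the bijection $z\mapsto z+az_x$ adds $a$ to the message and leaves $Y_A$ unchanged. Hence $I(M;Y_A)=0$. No channel carries more than $\Delta_r$ symbols, so
\[
\kappa(n,r)\leq\Delta_r-1\qquad\text{and}\qquad C(n,r)\geq1/\Delta_r .
\]

When $n$ is large, it is enough to limit how much each relay receives.

\begin{lemma}\label{lem_large}
Let $k\in[n]$, and suppose that $\rho=k(1+\eta_n-\eta_k)$ exceeds $kr$. Then every $n$-connected acyclic network has an $r$-secure linear code of rate at least $\rho-kr$ and key ratio $kr/(\rho-kr)$.
\end{lemma}
\begin{IEEEproof}
Choose labels and active parents with $d=n$. For each relay $v$, give capacity $\min\{1,k/|\pi(v)|\}$ to one channel from each active parent. Give capacity $1$ to the channels entering sinks, and $0$ to all others. The total capacity entering a relay is at most $k$.

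Let $X$ be a set of nodes that contains a sink $t$ but not $s$. Go through the relays of $X$ in order, keeping track of the span of their labels. Suppose that $v$ raises its dimension from $i-1$ to $i$. Then at least one active parent of $v$ is outside $X$. At most $i-1$ are inside $X$, because their labels are independent. So the capacity entering $v$ from outside $X$ is at least $\min\{1,k/i\}$. If the final dimension is $j$, then by Lemma~\ref{lem_linked} at least $n-j$ parents of $t$ are outside $X$. The capacity entering $X$ is thus at least $\sum_{i=1}^n\min\{1,k/i\}=\rho$.

Multiply all capacities by $n!$ and split the channels into parallel unit channels. The minimum cut is now at least $n!\,\rho$, and any $r$ relays have at most $n!\,kr$ incoming channels. The theorem of Cai and Yeung gives the required code.
\end{IEEEproof}

Taking $k=1$ gives $\kappa(n,r)\leq r/(\eta_n-r)$ when $\eta_n>r$. If $n\ee^{-r}>2$, take $k=\lfloor(n+1)\ee^{-r}\rfloor-1\geq1$. Then $\eta_n-\eta_k\geq\ln\frac{n+1}{k+1}\geq r$, so the rate is at least $k\geq n\ee^{-r}-2$. This proves all the achievability statements.

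\medskip
\noindent\textbf{Converse.}
We build an acyclic network $G^*$ with levels $0,1,\dots,r\ell$. Level $0$ consists of $n$ relays, each with one channel from $s$. For $j\geq1$ and every nonempty set $S$ of at most $n$ relays of levels below $j$, level $j$ has a relay $v_S^j$ with one channel from each member of $S$. Call a linked set of $n$ relays a \emph{base}, and let its level be the largest level of its members. For each base, add a sink with one channel from each member. Then $G^*$ is $n$-connected. The use below of the inclusion between $a$-sets and $(a+1)$-sets was suggested by the directed Steiner tree example of Zosin and Khuller \cite{ZK}.

Fix any code on $G^*$. Let $B$ be a base of level at most $j\leq(r-1)\ell$, and let $A\subsetneq B$. Call a base $B'$ \emph{admissible} if it contains $A$, its level is at most $j+\ell$, and $Y_{B'}$ is a function of $Y_B$. Let $\mu$ be the maximum of $H(Y_v|Y_A)$ over all members $v\notin A$ of admissible bases. The next lemma shows that some whole base carries only logarithmically more information than one relay.

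\begin{lemma}\label{lem_heavy}
Some admissible base $B'$ satisfies
\begin{equation}\label{eq_heavy1}
H(Y_{B'}|Y_A)\leq2\ell\mu .
\end{equation}
If $\mu>0$ and entropy is measured in a unit for which $H(Y_e)\leq1$ for all channels $e$, then some admissible base $B'$ satisfies
\begin{equation}\label{eq_heavy2}
H(Y_{B'}|Y_A)\leq\mu\big(5+2\log(n/\mu)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $h$ for entropy conditioned additionally on $Y_A$, and put $m=n-|A|$. For a set $P$ of $m$ relays, let $g_a(P)$ be the mean of $h(Y_X)$ over the $a$-subsets $X$ of $P$.

Suppose that $A\cup P$ is admissible and has level below $j'\leq j+\ell$. Let $0\leq a<m$ and $a'=\min\{m,2a+2\}$. Write $v_S=v_S^{j'}$. For each $a$-subset $X$ of $P$, put
\[
P_X=X\cup\{v_{X\cup\{x\}}:x\in P\setminus X\}.
\]
Extending the path to each $x\in P\setminus X$ by one channel shows that $A\cup P_X$ is a base. It is admissible and has level at most $j'$.

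Let $S$ be an $(a+1)$-subset of $P$, and let $Z_x$ be what $x\in S$ sends to $v_S$. Since $Z_x$ is a function of $Y_x$, the chain rule gives
\[
\sum_{x\in S}h(Y_{v_S}|Y_{S\setminus\{x\}})\leq\sum_{x\in S}h(Z_x|Z_{S\setminus\{x\}})\leq h(Z_S)=h(Y_{v_S})\leq\mu .
\]
So the mean of $h(Y_{v_{X\cup\{x\}}}|Y_X)$ over all pairs $(X,x)$ is at most $\mu/(a+1)$. Every $W\subseteq P_X$ satisfies
\[
h(Y_W)\leq h(Y_X)+\sum_{w\in W\setminus X}h(Y_w|Y_X).
\]
Each of the $m-a$ relays in $P_X\setminus X$ belongs to a uniformly random $a'$-subset $W$ with probability $a'/m$. Averaging over $W$ and $X$, we find an $X$ with
\begin{equation}\label{eq_step}
g_{a'}(P_X)\leq g_a(P)+\frac{a'\mu}{a+1}\leq g_a(P)+2\mu .
\end{equation}

Start with $P=B\setminus A$ and $a=0$, and repeat this step at the levels $j+1,j+2,\dots$. After $i$ steps, $a=\min\{m,2^{i+1}-2\}$. Since $2^{\ell+1}-2\geq n$, we reach $a=m$ within $\ell$ steps. For the final $P$ we have $g_m(P)=h(Y_P)$, so $B'=A\cup P$ satisfies \eqref{eq_heavy1}.

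For \eqref{eq_heavy2}, note that after the first step every member of $P$ has just one incoming channel. At that point $g_a(P)\leq a\min\{1,\mu\}$ for all $a$. Continue from $a=\min\{m,\lfloor\mu\rfloor+2\}$, for which $g_a(P)\leq3\mu$. This value of $a$ is no smaller than the one used before, so the available levels suffice. Each step at least doubles $a$ or reaches $m$. Since $\mu\leq n$, at most $1+\log(n/\mu)$ further steps are needed, and \eqref{eq_step} gives \eqref{eq_heavy2}.
\end{IEEEproof}

For $0\leq k\leq r$, let $\theta_k$ be the minimum of $H(Y_B|Y_A)$ over all bases $B$ of level at most $k\ell$ and all $k$-subsets $A$ of $B$. For $k<r$, take a minimizing pair $(A,B)$ and use the notation of Lemma~\ref{lem_heavy} with $j=k\ell$. Conditioning on one more member shows that every admissible $B'$ has
\begin{equation}\label{eq_next}
H(Y_{B'}|Y_A)\geq\theta_{k+1}.
\end{equation}
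If the maximum $\mu$ is attained at a member $v$ of the admissible base $B''$, then
\begin{equation}\label{eq_gain}
\theta_k\geq H(Y_{B''}|Y_A)=\mu+H(Y_{B''}|Y_A,Y_v)\geq\mu+\theta_{k+1}.
\end{equation}
By \eqref{eq_heavy1} and \eqref{eq_next}, $\mu\geq\theta_{k+1}/(2\ell)$. Therefore every code on $G^*$ satisfies
\begin{equation}\label{eq_growth}
H(M)+H(K)\geq\theta_0\geq\Big(1+\frac1{2\ell}\Big)^r\theta_r .
\end{equation}
Now let the code be $r$-secure. For every base $B$, its sink decodes, so $Y_B$ determines $M$. Thus $H(Y_B|Y_A)\geq H(M|Y_A)=H(M)$ for $|A|\leq r$, and
\begin{equation}\label{eq_last}
\theta_k\geq H(M)\qquad(0\leq k\leq r).
\end{equation}
Together with \eqref{eq_growth}, this completes the proof of Theorem~\ref{thm_key}.

For Theorem~\ref{thm_cap}, measure entropy in units of $\max_e\log|\mY_e|$. Then $H(M)=\w$ and $\theta_0\leq n$. Put $\xi=\log(n/\w)\geq0$. In step $k$ of the above argument, put $y=\theta_{k+1}/\mu$. By \eqref{eq_last}, $n/\mu\leq y2^\xi$. Using \eqref{eq_heavy2}, \eqref{eq_next} and the inequality $2\log y\leq3+y/2$, we get
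\[
y\leq5+2\xi+2\log y\leq8+2\xi+y/2 ,
\]
so $y\leq16+4\xi$. Applying \eqref{eq_gain} for $k=0,\dots,r-1$ gives
\[
2^\xi\geq\frac{\theta_0}{\w}\geq\Big(1+\frac1{16+4\xi}\Big)^r\geq2^{\,r/(16+4\xi)} .
\]
Hence $(2\xi+4)^2\geq r+16$. This completes the proof of Theorem~\ref{thm_cap}.\hfill$\blacksquare$

\begin{rem}
The spaces $Q_v$ do not depend on the sinks. A new sink can be attached to any linked set of $r+1$ relays with no change in the key or in what the relays receive. On the other hand, $G^*$ is very large, and we have not tried to minimize it. Some growth is forced, since the standard scheme shows that a network needs at least $\kappa_r(G)/r$ sinks.
\end{rem}

\subsection{Networks with Cycles}

The construction above relies on an ordering of the relays. Without such an ordering, sharing key between sinks may be impossible.

\begin{thm}\label{thm_cycle}
Let $r,\tau\geq1$. Every $(r+1)$-connected directed network $G$ with $\tau$ sinks satisfies $\kappa_r(G)\leq r\tau$ and $C_r(G)\geq1/\tau$. There is such a network $G^\circ$, with $r(\tau+1)$ relays, for which both are equalities.
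\end{thm}
\begin{IEEEproof}
For each sink, send $r$ fresh key symbols along $r$ of its paths, and their sum plus $M$ along the last path. Any $r$ relays miss one path of every sink, so the code is $r$-secure. Each channel carries at most $\tau$ symbols.

The network $G^\circ$ has relays $v_{i,j}$, $i\in[r]$, $j\in[\tau+1]$, arranged in columns $V_j=\{v_{1,j},\dots,v_{r,j}\}$. Its channels form $r$ forward paths $s\to v_{i,1}\to\dots\to v_{i,\tau+1}$ and one return path
\[
s\to v_{1,\tau+1}\to\dots\to v_{r,\tau+1}\to v_{1,\tau}\to\dots\to v_{r,\tau}\to\dots\to v_{r,1}.
\]
For $j\in[\tau]$, the sink $t_j$ has parents $V_j\cup\{v_{r,j+1}\}$. The forward paths up to $V_j$ and the return path up to $v_{r,j+1}$ are disjoint, so $G^\circ$ is $(r+1)$-connected.

Fix an $r$-secure code. For $0\leq j\leq\tau$, let $X_j$ be what the forward channels carry into $V_{j+1}$. Let $Z_j$ be what the return path carries from $V_{j+1}$ into $V_j$, with $Z_0$ constant. Put $W_j=(X_j,Z_j)$. Superscripts $p$ and $<p$ refer to round $p$ and to the earlier rounds. As in the theory of directed information \cite{Massey}, we split $H(W_j)=\alpha_j+\beta_j$ by direction:
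\[
\alpha_j=\sum_pH(X_j^p|W_j^{<p}),\qquad\beta_j=\sum_pH(Z_j^p|W_j^{<p},X_j^p).
\]
For $j\in[\tau]$, the input of the column $V_j$ is $U_j=(X_{j-1},Z_j)$. The variable $U_j^{<p}$ determines everything that this column sends in the rounds up to $p$. It therefore determines $W_{j-1}^{<p}$, $W_j^{<p}$ and $X_j^p$. Hence
\[
H(U_j)=\sum_p\Big[H(X_{j-1}^p|U_j^{<p})+H(Z_j^p|U_j^{<p},X_{j-1}^p)\Big]\leq\alpha_{j-1}+\beta_j .
\]
Since $U_j$ determines both $Y_{V_j}$ and $W_j$,
\begin{equation}\label{eq_drop}
H(Y_{V_j}|W_j)\leq H(U_j)-H(W_j)\leq\alpha_{j-1}-\alpha_j .
\end{equation}

For $i\in[r]$, consider the wiretap set $A=(V_j\setminus\{v_{i,j}\})\cup\{v_{i,j+1}\}$. Every forward channel from $V_j$ to $V_{j+1}$ has an end in $A$, so $Y_A$ determines $X_j$. It then determines, in turn, what $v_{i,j+1},\dots,v_{r,j+1}$ receive, and hence also $Z_j$. Together with $Y_{v_{i,j}}$, it determines $Y_{t_j}$ and so $M$. Consequently,
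\begin{equation}\label{eq_row}
H(Y_{v_{i,j}}|W_j,Y_{V_j\setminus\{v_{i,j}\}})\geq H(Y_{v_{i,j}}|Y_A)\geq H(M).
\end{equation}
By the chain rule, $H(Y_{V_j}|W_j)\geq rH(M)$. Summing \eqref{eq_drop} over $j$ gives
\[
r\tau H(M)\leq\alpha_0=H(X_0).
\]
The $r$ relays of $V_1$ see $X_0$, so $H(X_0)=H(X_0|M)\leq H(K)$. Also $H(X_0)\leq r\max_e\log|\mY_e|$. These two inequalities give the two equalities.
\end{IEEEproof}

\subsection{Imperfect Security Case}

The lower bounds on the key do not depend on exact secrecy or exact decoding.

\begin{thm}\label{thm_imperfect}
Suppose that a code satisfies $I(M;Y_A)\leq\delta_1H(M)$ for all sets $A$ of at most $r$ relays, and $H(M|Y_t)\leq\delta_2H(M)$ for all sinks $t$. Put $\delta=\delta_1+\delta_2$. Then its key ratio is at least $(1-\delta)(1+\frac1{2\ell})^r-1$ if the network is $G^*$, and at least $(1-\delta)r\tau-1$ if the network is $G^\circ$.
\end{thm}
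\begin{IEEEproof}
If $|A|\leq r$ and a variable $Y$ together with $Y_A$ determines some $Y_t$, then
\[
H(Y|Y_A)\geq I(M;Y|Y_A)\geq H(M|Y_A)-H(M|Y_t)\geq(1-\delta)H(M).
\]
On $G^*$, this gives $\theta_r\geq(1-\delta)H(M)$, and \eqref{eq_growth} holds for every code. On $G^\circ$, it gives \eqref{eq_row} with $(1-\delta)H(M)$ on the right, and \eqref{eq_drop} holds for every code. Hence $(1-\delta)r\tau H(M)\leq H(X_0)\leq H(M)+H(K)$.
\end{IEEEproof}

It follows that generating key inside the network does not avoid the nearly exponential cost.

\begin{cor}
The lower bound on $\kappa(n,r)$ in Theorem~\ref{thm_key} remains valid if the source and all relays hold keys, independent of each other and of $M$, and $K$ denotes the collection of all these keys.
\end{cor}
\begin{IEEEproof}
Take $N$ copies of $G^*$ sharing only the source, and an $r$-secure code on this network. In some copy, the collection $W$ of relay keys has $H(W)\leq H(K)/N$. Run the code on this copy alone, but let the source generate $W$ and first send it to all relays. Now only the source holds a key, of entropy at most $H(K)$. The leakage is $I(M;Y_A,W)\leq I(M;Y_A)+H(W)\leq H(K)/N$. With $\gamma=(1+\frac1{2\ell})^r$, Theorem~\ref{thm_imperfect} gives
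\[
\frac{H(K)}{H(M)}\geq\frac{\gamma-1}{1+\gamma/N}.
\]
Let $N\to\infty$.
\end{IEEEproof}

\section{Conclusion}

We have studied the key needed to multicast a message when $r$ relays are wiretapped and every sink has at least $r+1$ node-disjoint paths from the source. On acyclic networks, the key per message bit is bounded, and the secrecy capacity is bounded away from zero, in terms of $r$ alone. On networks with cycles neither statement holds, and we found the exact worst case for every number of sinks. Our acyclic bounds on the key agree up to a constant factor for $n\geq\ee^{2r}$, but they do not match for $n=r+1$. Determining the order of $\log\kappa(r+1,r)$, which lies between $r/\log r$ and $r^3$, remains open.

\begin{thebibliography}{99}

\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

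\bibitem{LYC} S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, pp.~371--381, 2003.

\bibitem{CY} N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp.~424--435, 2011.

\bibitem{ChY} F.~Cheng and R.~W. Yeung, ``Performance bounds on a wiretap network with arbitrary wiretap sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3345--3358, 2014.

\bibitem{GLF} X.~Guang, J.~Lu, and F.-W. Fu, ``On the optimality of secure network coding,'' arXiv:1505.01390, 2015.

\bibitem{DDWY} D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, vol.~40, no.~1, pp.~17--47, 1993.

\bibitem{SRR} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``Distributed secret dissemination across a network,'' arXiv:1207.0120.

\bibitem{Blom} R.~Blom, ``An optimal class of symmetric key generation systems,'' in \emph{Proc. EUROCRYPT}, 1984, pp.~335--338.

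\bibitem{RSK} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5227--5239, 2011.

\bibitem{LE1} M.~Langberg and M.~Effros, ``Multiple key-cast over networks,'' arXiv:2302.03524, 2023.

\bibitem{LE2} M.~Langberg and M.~Effros, ``Characterizing positive-rate key-cast (and multicast network coding) with eavesdropping nodes,'' arXiv:2407.01703, 2024.

\bibitem{SL} R.~Sayyari and M.~Langberg, ``Secure (multiple) key-cast over networks: Multiple eavesdropping nodes,'' arXiv:2605.12209, 2026.

\bibitem{Blundo} C.~Blundo, A.~De~Santis, A.~Herzberg, S.~Kutten, U.~Vaccaro, and M.~Yung, ``Perfectly-secure key distribution for dynamic conferences,'' in \emph{Proc. CRYPTO}, 1992, pp.~471--486.

\bibitem{Marx} D.~Marx, ``Parameterized graph separation problems,'' \emph{Theoret. Comput. Sci.}, vol.~351, no.~3, pp.~394--406, 2006.

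\bibitem{CLL} J.~Chen, Y.~Liu, and S.~Lu, ``An improved parameterized algorithm for the minimum node multiway cut problem,'' \emph{Algorithmica}, vol.~55, no.~1, pp.~1--13, 2009.

\bibitem{CH} A.~Conca and J.~Herzog, ``Castelnuovo--Mumford regularity of products of ideals,'' \emph{Collect. Math.}, vol.~54, no.~2, pp.~137--152, 2003.

\bibitem{ZK} L.~Zosin and S.~Khuller, ``On directed Steiner trees,'' in \emph{Proc. ACM-SIAM SODA}, 2002, pp.~59--63.

\bibitem{Massey} J.~L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990, pp.~303--305.

\end{thebibliography}

\end{document}
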